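# Locally Private Matroid Bandits with a Fixed Randomizer: A Spectral Characterization of Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Network topologies can be learned from sensitive link measurements if every user randomizes the measurements before reporting them. For a matroid with $N$ arms, rank $K$ and minimum gap $\Delta$, Tao et al. obtain regret $O(K^2(N-K)\log T/(\epsilon^2\Delta))$ with one fixed $\epsilon$-locally private randomizer. We determine how far this can be improved. On every matroid without loops or coloops, for $\epsilon\le1$ and $\Delta\le 1/(16N)$, the best worst-case coefficient of $\log T$ is $\Theta(\lambda/(\epsilon^2\Delta))$, where $\lambda$ is the spectral radius of the basis exchange graph. The matching protocol draws its randomizer once from a public seed. Removing the seed costs at most a factor $O(\log\log N)$. The characterization extends to all $\epsilon$ and to agents that choose among $m$ randomizers. Finally, $\lambda=O(NK^{9/10})$ for the spanning trees of every network, whereas $\lambda=K(N-K)$ for uniform matroids.

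## KEYWORDS

Matroid bandits, local differential privacy, regret lower bound, basis exchange graph, minimum spanning tree

## 1 INTRODUCTION

An operator who learns a spanning tree from noisy measurements observes $K$ links in each round. Under local differential privacy (LDP), these links share one privacy budget. Tao et al. [1] model the task as matroid bandit optimization (MBO). Their algorithm LDP-OMM divides the budget evenly and has regret $O(K^2\epsilon^{-2}\sum_a\log T/\Delta_a)$, where $\Delta_a$ is the gap of arm $a$. They give no lower bound.

In their model, all users run the same local randomizer. This suits an untrusted agent, since the randomizer can be audited once and built into the devices. It also creates a difficulty. The agent knows which link it is testing, but a user sees only a spanning tree and must guess where to spend the budget. *How small can the regret be when the agent cannot tell users what to report, and how does the answer depend on the topology?*

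**Our Contribution.** We allow a menu of $m$ randomizers, so that $m=1$ is the model of [1]. Let $\lambda$ be the largest adjacency eigenvalue of the graph that joins two bases when they differ by one exchange. Put
$$\alpha=\min\{1,\epsilon^2\},\quad \beta=\min\{\epsilon,\epsilon^2\},\quad \Psi=\frac{N-K}{\alpha}+\frac{\lambda}{m\beta},\quad \Psi'=\frac1\alpha+\frac K{m\beta}.$$
The following results hold for every matroid without loops or coloops, on instances with a unique optimal basis.

1. For $\Delta\le1/(16N)$, every consistent protocol has regret $\Omega(\Psi\log T/\Delta)$, as $T\to\infty$, on some instance with minimum gap $\Delta$. On some instance it also has regret $\Omega(\Psi'\sum_a\log T/\Delta_a)$ (Theorem 1).
2. One anytime protocol with a public seed matches both bounds up to universal constants and an additive $o(\log T)$ term (Theorem 2). Without a seed, the first bound is matched within $O(\log\log N)$, and within a constant if $\lambda\ge K\log N$ (Theorem 3).
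3. Every network has $\lambda=O(NK^{9/10})$, and complete networks have $\lambda=\Omega(NK^{1/2})$ (Theorem 4).

Take $m=1$ and $\epsilon\le1$. In the sum over gaps, the factor $K^2$ of [1] can be lowered to $K$ and no further, whatever the matroid. In terms of the minimum gap, $K^2(N-K)$ can be lowered to $\lambda$ and no further. Our protocol uses up to two extra exchanges to signal, through the basis itself, which arm should be reported.

**Related Work on Matroid Bandits.** Matroid bandits originate in [2], and Chandak et al. [3] study them under central privacy. The closest work besides [1] is by Chen et al. [4]. For linear rewards, their LDP bound also carries $K^2$. Under an $\ell_\infty$ smoothness condition they remove this factor by asking for the least observed arm, which takes a menu of size $K$. Their lower bounds use particular instances and do not characterize a given matroid. Yang [5] proves a lower bound for a fixed private channel in tabular reinforcement learning. We know of no earlier link between private regret and the exchange spectrum.

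Several of our tools are borrowed. Lemma 1 is the Perron-vector duality familiar from the quantum adversary method [6]. Lemma 2 is a version of the Fisher information bounds of Barnes et al. [7]. Signalling through actions appears in multi-player bandits [8], and signalling through a checksum is the matrix embedding of steganography [9]. The guess-and-verify loop follows Karnin [10].

## 2 PRELIMINARIES

**Matroid Bandit Optimization.** Let $\mathcal M$ be a matroid of rank $K\ge1$ on a set $E$ of $N$ arms, with bases $\mathcal B$. We assume that each arm lies in some basis and misses some basis. For a connected network, this excludes self-loops and bridges.

Feedback vectors $x(t)\in[0,1]^E$ are i.i.d. over rounds, with mean $\mu$ and a unique optimal basis $A^\star$. Arms may be dependent. Write $\Delta(B)=\mu(A^\star)-\mu(B)$. An agent that plays $A(1),A(2),\dots$ has regret $\mathcal R_T=\mathbb E\sum_{t\le T}\Delta(A(t))$. For $a\notin A^\star$, let
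$$\Delta_a=\min\{\mu_e-\mu_a: e\in A^\star,\ A^\star-e+a\in\mathcal B\},\qquad \Delta=\min_a\Delta_a .$$
These gaps are at least those of [1], and the two minimum gaps agree on our hard instances. Sums of $1/\Delta_a$ range over $a\notin A^\star$. Logarithms are natural.

By Brualdi's theorem [11], for any bases $A,B$ there is a bijection $\sigma:B\setminus A\to A\setminus B$ such that every $A-\sigma(a)+a$ is a basis. Hence $\Delta(B)\ge\sum_{a\in B\setminus A^\star}\Delta_a$, and a basis that no single exchange improves is optimal.

**Local Differential Privacy.** A randomizer $\mathcal L$ maps a basis $B$ and its feedback $x\in[0,1]^B$ to a random report. It is $\epsilon$-LDP if $\mathbb P[\mathcal L(B,x)\in\mathcal U]\le e^\epsilon\,\mathbb P[\mathcal L(B,x')\in\mathcal U]$ for all $B,x,x',\mathcal U$.

**Definition 1 (Menu protocol).** Before the first round, a public seed with finitely many values is drawn independently of the instance. It determines $\epsilon$-LDP randomizers $\mathcal L_1,\dots,\mathcal L_m$. In each round, the agent picks a basis $B$ and an index $i$ and observes only $\mathcal L_i(B,x_B(t))$, computed with fresh coins. Regret is averaged over the seed. The protocol is *consistent* if $\mathcal R_T=o(T^\gamma)$ for every instance and every $\gamma>0$.

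The randomizers see neither the history nor the round number, and our lower bound needs this. It covers a clock of period $P$ if $m$ is replaced by $mP$.

**Exchange Graph.** The exchange graph on $\mathcal B$ is connected. Every arm takes part in an exchange at every basis, so all degrees lie between $\max\{K,N-K\}$ and $K(N-K)$. So does $\lambda$. Put $\Lambda=\lambda+K\le2\lambda$.

The letter $S$ always denotes an independent set of size $K-1$, and $D(S)=\{a:S+a\in\mathcal B\}$. As there are no coloops, $|D(S)|\ge2$.

**Lemma 1.** *(1) There are distributions $\pi_B$ on the arms of each basis $B$ such that $\sum_{a\in D(S)}1/\pi_{S+a}(a)=\Lambda$ for every $S$.*

*(2) There is a distribution on the sets $S$ such that all positive weights with $\sum_{a\in B}w_B(a)\le W$ for every $B$ satisfy*
$$\mathbb E_S\sum_{a\in D(S)}\frac1{w_{S+a}(a)}\ge\frac\Lambda W.$$

*Proof.* Let $v$ be the positive unit eigenvector for $\lambda$, and let $\bar v(S)=\sum_{a\in D(S)}v(S+a)$. The sum $\sum_{a\in B}\bar v(B-a)$ counts $B$ exactly $K$ times and each neighbor of $B$ once, so it equals $\Lambda v(B)$. Thus $\pi_B(a)=\bar v(B-a)/(\Lambda v(B))$ is a distribution, and it satisfies (1).

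Next, $\sum_S\bar v(S)^2=\sum_Bv(B)\sum_{a\in B}\bar v(B-a)=\Lambda$. Draw $S$ with probability $\bar v(S)^2/\Lambda$. By Cauchy–Schwarz, the expectation in (2) is
$$\frac1\Lambda\sum_B\sum_{a\in B}\frac{\bar v(B-a)^2}{w_B(a)}\ge\frac1\Lambda\sum_B\frac{\Lambda^2v(B)^2}{W}=\frac\Lambda W.\qquad\square$$

## 3 A LOWER BOUND FOR MBO IN LDP

Our hard instances make every basis outside one family $\{S+a\}$ expensive. The agent then cannot afford to signal, and the randomizer has to guess which arm was added to $S$.

Fix the seed. Let $X$ be uniform on $\{0,1\}^B$, let $Y=\mathcal L_i(B,X)$, and define
$$I_{B,i}(a)=\mathbb E\big[\,\mathbb E[2X_a-1\mid Y]^2\,\big].$$

**Lemma 2.** *We have $\sum_{a\in B}I_{B,i}(a)\le2\beta$. Suppose that the arms are independent Bernoulli variables and that $\mu_a$ changes from $1/4$ to $1/4+2\Delta\le3/4$. Then the KL divergence from the first report law to the second is at most $32\Delta^2\alpha$. It is at most $32\Delta^2I_{B,i}(a)$ if the other arms of $B$ have mean $1/2$.*

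*Proof.* Given $Y$, let $f$ be the density of $X$ relative to the uniform law. Privacy gives $\max f\le e^\epsilon\min f$, and $\min f\le1$. So the divergence of this posterior from uniform is at most $\epsilon$. For $\epsilon\le1$ it is also at most $\operatorname{Var}f\le(e^\epsilon-1)^2/4\le\epsilon^2$. Subadditivity of entropy and Pinsker's inequality give $\sum_a\mathbb E[2X_a-1\mid Y]^2\le2\beta$.

For the second part, let $f_0,f_1$ be the report densities given $x_a=0,1$, and let $h=(f_1-f_0)/(f_1+f_0)$. The second report law has density at least $(f_0+f_1)/4$. Hence
$$\mathrm{KL}\le\chi^2\le32\Delta^2\int\frac{f_0+f_1}2\,h^2 .$$
Privacy gives $h^2\le\tanh^2(\epsilon/2)\le\alpha$. If the other arms have mean $1/2$, the integral equals $I_{B,i}(a)$. $\square$

**Theorem 1.** *Let $\epsilon>0$, $m\ge1$ and $0<\Delta\le1/(16N)$. For every consistent protocol, each of the following holds on some instance with independent Bernoulli arms and minimum gap $\Delta$:*
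$$(1)\ \ \liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\ge\frac{\Psi}{224\,\Delta};\qquad\qquad(2)\ \ \liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\ge\frac{\Psi'}{224}\sum_a\frac1{\Delta_a}.$$

*Proof.* The protocol remains consistent given any seed value of positive probability, so fix one. We use the standard change of measure [12, Chapters 15–16]. If two instances have different optimal bases, the divergence between their $T$-round histories is at least $(1-o(1))\log T$. This divergence equals the expected sum of the divergences of the individual reports.

*The first family.* Give the arms of a basis $A$ distinct means in $[\frac14+\Delta,\frac14+\frac32\Delta]$, the least being $\frac14+\Delta$. Give all other arms mean $\frac14$. Raising any $a\notin A$ to $\frac14+2\Delta$ creates a different unique optimum. By Lemma 2, $a$ is played at least $(1-o(1))\log T/(32\Delta^2\alpha)$ times in expectation. Since $\Delta(B)\ge\Delta|B\setminus A|$,
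$$\liminf\frac{\mathcal R_T}{\log T}\ge\frac{N-K}{32\alpha\Delta}\ge\frac1{32\alpha}\sum_a\frac1{\Delta_a}.\tag{1}$$

*The second family.* Choose $S$, an arm $b\in D(S)$ and a nonempty set $Z\subseteq D(S)-b$. Assign the following means.

| Arms | $S$ | $E\setminus(S\cup D(S))$ | $b$ | $Z$ | rest of $D(S)$ |
|---|---|---|---|---|---|
| Mean | $1/2$ | $3/8$ | $1/4+\Delta$ | $1/4$ | $1/8$ |

Every basis meets $D(S)$, because $E\setminus D(S)$ is the span of $S$. So the unique optimum is $S+b$. The arms of $Z$ have gap $\Delta$, and all other gaps are at least $1/8$. A basis that is not of the form $S+a$ and contains $d$ arms of $D(S)$ has gap at least $\max\{1,d-1\}/8\ge d/16$.

For $a\in Z$, let $n_a$ be the expected number of plays of $S+a$. Let $n_a'$ be the expected number of plays of other bases containing $a$. Then
$$\mathcal R_T\ge\sum_{a\in Z}(\Delta n_a+n'_a/16).$$
Put $w_B(a)=\max_iI_{B,i}(a)+\alpha/K$. Then $\sum_{a\in B}w_B(a)\le3m\beta$ and $w_B(a)\ge16\alpha\Delta$. Raising $a\in Z$ to $\frac14+2\Delta$ makes $S+a$ the unique optimum. So Lemma 2 gives
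$$(1-o(1))\log T\le32\Delta^2\big(w_{S+a}(a)\,n_a+\alpha n_a'\big)\le32\Delta\,w_{S+a}(a)\,(\Delta n_a+n_a'/16).$$
Therefore
$$\liminf\frac{\mathcal R_T}{\log T}\ge\frac1{32\Delta}\sum_{a\in Z}\frac1{w_{S+a}(a)}.\tag{2}$$

For claim (1), draw $S$ as in Lemma 1(2), draw $b$ uniformly from $D(S)$, and take $Z=D(S)-b$. Each arm of $D(S)$ lies in $Z$ with probability at least $1/2$. So the right side of (2) has mean at least $\Lambda/(192m\beta\Delta)$.

For claim (2), fix a basis $B$ and draw $a\in B$ uniformly. Take $S=B-a$, $Z=\{a\}$ and any $b\in D(S)-a$. By Jensen's inequality, the right side of (2) has mean at least $K/(96m\beta\Delta)$. On these instances the inverse gaps sum to at most $1/\Delta+8N\le2/\Delta$.

Neither distribution on instances depends on the seed. We may therefore average over the seed and then select an instance. Taking the worse of this instance and the one in (1) proves both claims, since $192+32=224$. $\square$

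If each arm is randomized separately with budget $\epsilon/K$, then $h^2\le\epsilon^2/K^2$ in Lemma 2. The first family then gives $\Omega(K^2(N-K)\log T/(\epsilon^2\Delta))$. So the analysis in [1] is tight for its noise, and any improvement must change the randomizer.

## 4 OPTIMAL MBO IN LDP

Reporting one arm drawn from $\pi_B$ handles the second family, but it fails in general. On $K$ pairs of parallel arms, $\lambda=K$ and $\pi_B$ is uniform. When all gaps are equal, this rule costs order $K^2/(\epsilon^2\Delta)$. However, such an instance has many nearly optimal bases. If each basis favors a random arm, the agent can find a cheap basis that favors the arm it needs.

**The Randomizers.** The seed specifies an ordering $\rho_B:B\to\{1,\dots,K\}$ for each basis. The orderings are uniform and pairwise independent. For example, give each arm an independent uniform label in $\mathbb Z_{K!}$, and let the sum of the labels in $B$ index a permutation. Define the distribution
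$$p_B(a)=\frac12\pi_B(a)+\frac14\mathbf 1\{\rho_B(a)=1\}+\frac14\cdot\frac{\rho_B(a)^{-1/2}}{\sum_{k\le K}k^{-1/2}}.$$
Its last term is at least $1/(8\sqrt{K\rho_B(a)})$, so
$$\frac1{p_B(a)}\le\min\Big\{\frac2{\pi_B(a)},\ \ 8K,\ \ 4+12\sqrt{K(\rho_B(a)-1)}\Big\}.\tag{3}$$

Let $\ell=\lceil\epsilon\rceil$ and $\kappa=\tanh(\epsilon/(2\ell))$. Then $\alpha\ell\ge\beta$ and $\kappa^2=\Omega(\alpha)$. Divide $[0,1)$ into intervals of lengths $p_B(a)$, $a\in B$. The randomizer $\mathcal L_i$ draws $\ell$ independent uniform points from $[\frac{i-1}m,\frac im)$. It sends each point together with a bit of mean $\frac12+\kappa(x_a-\frac12)$, where $a$ is the arm whose interval contains the point. We then say that $a$ is *reported*. The points are independent of the input and each bit is $(\epsilon/\ell)$-LDP, so $\mathcal L_i$ is $\epsilon$-LDP.

Let $q_B(a)$ be the probability that $a$ is reported under the best index $i$. An interval of length $p$ either contains one of the $m$ pieces or meets at most two of them. So under some index, each point hits it with probability $z\ge\min\{1,mp/2\}$. Since $(1-z)^\ell\le1/(1+\ell z)$,
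$$\frac1{q_B(a)}\le2+\frac2{m\ell\,p_B(a)}\le18K.\tag{4}$$
Define the cost of one report on $a\notin A^\star$, and the total cost, by
$$c_a=\min_{B\ni a}\frac{\Delta(B)}{q_B(a)},\qquad\Gamma=\sum_{a\notin A^\star}\frac{c_a}{\Delta_a^2}.$$

**Lemma 3.** *On every instance, $\mathbb E\,\Gamma=O(\alpha\Psi/\Delta)$, where the expectation is over the seed. For every seed, $\Gamma\le16\alpha\Psi'\sum_a1/\Delta_a$.*

*Proof.* A single exchange gives $c_a\le\Delta_a(2+16K/(m\ell))$, which proves the second claim.

*Layers.* List $A^\star$ as $a_1,\dots,a_K$ by decreasing mean. Let layer $k$ be $\operatorname{span}\{a_1,\dots,a_k\}\setminus\operatorname{span}\{a_1,\dots,a_{k-1}\}$. The layers partition $E$. By induction on $k$, any choice of one arm per layer is a basis.

A sub-optimal arm $a$ in layer $k$ has $\Delta_a=\mu_{a_k}-\mu_a$, since its fundamental circuit contains $a_k$ and no later optimal arm. So sub-optimal arms from distinct layers can be exchanged into $A^\star$ simultaneously, and their gaps add.

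Fix $\delta>0$, and call a sub-optimal arm *cheap* if its gap is at most $\delta$. For each cheap arm $a$ we will choose a basis $B_a\ni a$. On any one layer $k$ we can use the single exchanges $B_a=A^\star-a_k+a$. By (3) and Lemma 1(1), this gives
$$\sum_{a\text{ cheap, in layer }k}1/p_{B_a}(a)\le2\Lambda.\tag{5}$$

*Signals.* Let $s_1\ge s_2\ge\cdots$ be the numbers of cheap arms in the layers. Fix an integer $r\ge1$. Call the cheap arms outside the $r$ fullest layers *late*, and let $s$ be their number.

For a late arm $a$, form a *pool* from $s_{r+1}$ cheap arms of each of the $r$ fullest layers and all late arms outside the layer of $a$. The pool has between $s+(r-1)s_{r+1}$ and $(r+1)s$ arms, with at most $s_{r+1}$ per layer. When we pick $r$ pool arms from distinct layers one at a time, every pick has at least $s$ options. Exchanging these arms and $a$ into $A^\star$ yields a family $\mathcal F_a$ of at least $s^r/r!$ bases. Each contains $a$ and has gap at most $(r+1)\delta$.

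*Cost.* Take $r=2$ and use (5) on the two fullest layers. For a late arm $a$, let $B_a\in\mathcal F_a$ minimize $\rho_B(a)$, and call the minimum $\rho$. For an integer $1\le j\le K$, pairwise independence and Chebyshev's inequality give $\mathbb P[\rho>j]\le K/(j|\mathcal F_a|)$. Hence
$$\mathbb E\sqrt{\rho-1}\le\int_0^\infty\min\Big\{1,\frac K{x^2|\mathcal F_a|}\Big\}dx=2\sqrt{\frac K{|\mathcal F_a|}}\le\frac{2\sqrt{2K}}s.$$
By (3), the expected sum of $1/p_{B_a}(a)$ over all cheap arms is at most $4\Lambda+4s+34K\le46\lambda$. By (4),
$$\mathbb E\sum_{a\text{ cheap}}c_a\le6\delta\Big(N-K+\frac{46\lambda}{m\ell}\Big)=O(\alpha\Psi\delta).\tag{6}$$
Apply (6) with $\delta=2^{j+1}\Delta$ to the arms with gaps in $[2^j\Delta,2^{j+1}\Delta)$. They contribute $O(2^{-j}\alpha\Psi/\Delta)$ to $\mathbb E\,\Gamma$. Summing over $j\ge0$ finishes the proof. $\square$

**The Agent.** The routine $\mathsf{Est}(a,B,\theta,\gamma)$ plays $B$ with the best index for $a$, until $\lceil\log(2/\gamma)/(2\kappa^2\theta^2)\rceil$ rounds have reported $a$. It keeps one bit $Y$ about $a$ from each such round, averages the values $\frac12+(Y-\frac12)/\kappa$, and clips the result to $[0,1]$. The choice of reported arms is independent of the feedback. So by Hoeffding's inequality, the error exceeds $\theta$ with probability at most $\gamma$.

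> **Algorithm 1: Signal-and-Verify**
>
> **Input:** Epoch length $H$. The epoch stops after $H$ rounds.
>
> **for** stage $j=1,2,\dots$, with $\eta=2^{-j}$, **do**
>
> 1. *Guess.* For each $a\in E$, set $\hat\mu_a\leftarrow\mathsf{Est}(a,B,\eta/8,16^{-j}N^{-4})$, using any basis $B\ni a$.
> 2. Let $\hat A$ be optimal for $\hat\mu$, with gaps $\hat\Delta(B)$ and $\hat\Delta_a$. If some $\hat\Delta_a<\eta$, go to the next stage.
> 3. For $a\in\hat A$, set $B_a\leftarrow\hat A$ and $\theta_a\leftarrow\eta/8$. For $a\notin\hat A$, set $B_a\leftarrow\arg\min_{B\ni a}\hat\Delta(B)/q_B(a)$ and $\theta_a\leftarrow\hat\Delta_a/8$.
> 4. *Verify.* For each $a\in E$, set $\tilde\mu_a\leftarrow\mathsf{Est}(a,B_a,\theta_a,1/(16NH))$.
> 5. If $|\tilde\mu_a-\hat\mu_a|\le2\theta_a$ for all $a$, commit to $\hat A$ for the rest of the epoch.

The agent runs Algorithm 1 afresh on epochs of lengths $H=2^{2^k}$, $k=0,1,\dots$, keeping the same randomizers.

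**Theorem 2.** *Signal-and-Verify is an $\epsilon$-LDP protocol with a menu of size $m$. On every instance and for all $T\ge16$,*
$$\mathcal R_T=O\Big(\min\Big\{\frac\Psi\Delta,\ \Psi'\sum_a\frac1{\Delta_a}\Big\}\log T+\frac{NK^2\log(N/\Delta)}{\alpha\Delta^2}\log\log T\Big).$$

*Proof.* Fix the seed and an epoch. We bound the cost of the stages as if they were never cut off. Call a guess or a verification *accurate* if all its estimates meet their tolerances.

*Commitment.* If both are accurate, the test in step 5 passes, since $\theta_a\ge\eta/8$. Conversely, suppose that the verification is accurate and the test passes. Then $|\mu_a-\hat\mu_a|\le3\theta_a$ for all $a$. Every exchange that brings an arm $a$ into $\hat A$ loses at least $\hat\Delta_a-\frac38\hat\Delta_a-\frac38\eta>0$. So $\hat A=A^\star$.

*Verification after an accurate guess.* Once step 2 is passed, Brualdi's theorem gives $\hat\Delta(B)\ge\eta|B\setminus\hat A|$. Accuracy then gives
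$$|\mu(\hat A)-\mu(B)-\hat\Delta(B)|\le\tfrac\eta4|B\setminus\hat A|\le\tfrac14\hat\Delta(B).$$
Thus $\hat A=A^\star$, and each true gap lies between $3/4$ and $5/4$ times its estimate. The calls for $a\in\hat A$ cause no regret. Each other call needs $O(\log(NH)/(\alpha\Delta_a^2))$ reports, at an expected cost of at most $\frac53c_a$ each. Such a verification leads to commitment with probability at least $15/16$. So the total expected cost of these verifications is $O(\Gamma\log(NH)/\alpha)$.

*Errors.* The guess in stage $j$ is inaccurate with probability at most $16^{-j}N^{-3}$. By (4), the verification that follows costs $O(NK^24^j\log(NH)/\alpha)$ in expectation. These terms sum to $O(\log(NH)/\alpha)$, which is absorbed because $\Gamma\ge1$. A wrong commitment requires both an inaccurate guess and an inaccurate verification. It therefore has probability at most $1/(N^3H)$ and costs at most $1$ in expectation.

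*Guessing.* Let $j^\star$ be the first stage with $\eta\le\Delta/2$. From then on, an accurate guess passes step 2, so each stage commits with probability at least $7/8$. Stage $j^\star+k$ is thus reached with probability at most $8^{-k}$. By (4), the guess in stage $j$ costs $O(NK^24^j(j+\log N)/\alpha)$. The total is $O(NK^2\log(N/\Delta)/(\alpha\Delta^2))$.

By time $T$, only $O(\log\log T)$ epochs have begun, and the logarithms of their lengths sum to $O(\log T)$. The terms $\Gamma\log N/\alpha$ are absorbed by the guessing cost, since $\Gamma\le18KN/\Delta$. Averaging over the seed and applying Lemma 3 completes the proof. $\square$

The seed can be replaced by a single choice of orderings that serves all instances.

**Theorem 3.** *For $N\ge16$, there are orderings depending only on $\mathcal M$ for which Theorem 2 holds without a seed, with $\Psi$ replaced by $\Psi\log\log N$. If $\lambda\ge K\log N$, it holds with $\Psi$ itself.*

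*Proof.* A *pattern* consists of a basis $B$, an arm $a\in B$, an integer $1\le r\le K$, and a nonempty set $U\subseteq E-a$ divided into parts that each contain exactly one arm of $B$. Its family $\mathcal F$ consists of the bases obtained from $B$ by changing the chosen arm in at most $r$ parts.

Draw all orderings independently. Call a pattern *bad* if $\rho_{B'}(a)>\tau$ for every $B'\in\mathcal F$, where $\tau=\lceil18K|U|\log N/|\mathcal F|\rceil$. This has probability at most
$$e^{-\tau|\mathcal F|/K}\le N^{-9|U|}\,e^{-|\mathcal F|/(2K)}.$$
Give the pattern the weight $x=N^{-9|U|}$. A given basis belongs to the families of at most $N^{2u}\cdot2^u\cdot N^2\le N^{5u}$ patterns with $|U|=u$. The factors count the divided set $U$, the set $B\cap U$, and the pair $(a,r)$. These patterns have total weight, over all $u$, at most $2N^{-4}\le1/(4K)$.

Since $1-x\ge e^{-2x}$ for $x\le1/2$, each bad event has probability at most its weight times $\prod(1-x')$, taken over the patterns whose families meet its own. This is the hypothesis of the Lovász local lemma [13, Chapter 5]. So some choice of orderings has no bad pattern. By (3), every pattern then has a basis $B'\in\mathcal F$ with
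$$1/p_{B'}(a)\le4+51K\sqrt{|U|\log N/|\mathcal F|}.\tag{7}$$

Repeat the proof of Lemma 3 with $r=4$, using (5) on the four fullest layers. For a late arm $a$, let $B$ be its single exchange. Let the parts be the nonempty intersections of the pool with the layers, each with the optimal arm of its layer added. Then $|U|\le10s$ and $|\mathcal F|\ge s^4/24$.

If $s\ge\log N$, then by (7) the sum of $1/p_{B_a}(a)$ over the late arms is at most $4s+O(K\sqrt{\log N/s})=O(\lambda)$. If $s<\log N$ and $\lambda\ge K\log N$, single exchanges give at most $8Ks\le8\lambda$. In both cases (6) holds deterministically, up to a constant.

In the remaining case, $s<\log N$. Put $k_0=\lceil4\log_2\log N\rceil$. If at most $k_0$ layers contain cheap arms, use (5) on all of them. Otherwise, give each late arm a pool of $k_0$ cheap arms from distinct other layers, and use the pattern with $r=k_0$. Now $|U|=2k_0$, $|\mathcal F|=2^{k_0}\ge\log^4N$, and all gaps are at most $(k_0+1)\delta$. By (7), the late arms contribute $4s+O(K\sqrt{k_0/\log N})=O(\lambda)$. Either way, (6) holds with an extra factor $O(k_0)$. The rest of the proof is unchanged. $\square$

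## 5 NETWORK TOPOLOGIES

Take $m=1$ and $\epsilon\le1$, so that $\Psi=\Theta(\lambda/\epsilon^2)$. In the first three rows below, the exchange graph is regular and $\lambda$ is its degree.

| Structure | $\lambda$ | Factor gained over $K^2(N-K)$ |
|---|---|---|
| Any $K$ of $N$ arms | $K(N-K)$ | $K$ |
| One arm from each of $K$ groups | $N-K$ | $K^2$ |
| Network whose blocks are cycles | $K$ | $K(N-K)$ |
| Complete network on $n$ nodes | between $n^{5/2}$ and $n^{29/10}$, up to constants | between $n^{11/10}$ and $n^{3/2}$, up to constants |

The degree of a spanning tree in the exchange graph is the sum, over all non-tree links, of the tree distance between their ends. This can be of order $NK$, as for a path in a complete network. We show that the spectral radius is always polynomially smaller than $NK$.

**Theorem 4.** *Every connected network with $n\ge2$ nodes, $N$ links, and no self-loops or bridges has $\lambda\le92Nn^{9/10}$. Parallel links are allowed. The complete network has $\lambda=\Omega(n^{5/2})$.*

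*Proof.* The spectral radius is at least the average degree. Two nodes of a uniform labelled tree are at expected distance $\Theta(\sqrt n)$ [14]. This proves the second claim.

For the first claim, we assign to each tree $Q$ a short list of nodes at which it may have been attached. Root $Q$ at a centroid, chosen by a rule depending only on $Q$. Let $z_v$ be the size of the subtree at $v$. As in heavy-path decompositions, call the link from a parent $v$ to a child $v'$ *light* if $z_{v'}\le z_v/2$. Define
$$\Phi(Q,u)=z_u\prod\frac{z_v}{z_{v'}},\qquad L(Q)=\{u:\Phi(Q,u)\le n^{1/4}\},$$
where the product is over the light links between the root and $u$.

*Step 1: the lists are short.* We show by induction that every rooted tree of size $z$ satisfies $\sum_u\Phi(u)^{-3/2}\le2\sqrt z$. Follow the non-light links from the root, through subtrees of sizes $z_1>\dots>z_r$, and put $z_{r+1}=0$. The $k$-th node on this path contributes at most $z_k^{-1/2}$. The subtree of a light child of that node, of size $y$, contributes at most $(y/z_k)^{3/2}\,2\sqrt y\le y\,z_k^{-1/2}$. The total is at most $\sum_k(z_k-z_{k+1})z_k^{-1/2}\le2\sqrt z$. Hence $|L(Q)|\le2n^{7/8}$.

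*Step 2: the lists rarely miss.* Fix a node $o$ and root every spanning tree at $o$. Let $u_1,\dots,u_h$ be a descending path in a spanning tree, with subtrees $Q_1\supset\dots\supset Q_h$. We claim that $u_i\notin L(Q_i)$ for at most $\zeta=21n^{9/10}$ indices $i$.

Put $y_i=|Q_i|-|Q_{i+1}|$, with $Q_{h+1}=\emptyset$. Put $M_{ij}=y_i+\dots+y_{j-1}$ and
$$\Phi_i=y_i\prod_{j>i:\ y_j\ge M_{ij}}\Big(1+\frac{y_j}{M_{ij}}\Big).$$
We first check that $\Phi(Q_i,u_i)\le4\Phi_i$. Let $u_k$ be the last path node on the route from $u_i$ to the centroid of $Q_i$. The subtree $Q_{k+1}$ avoids the centroid, so $|Q_i|\le2M_{i,k+1}$.

If $k=i$, then $\Phi(Q_i,u_i)\le|Q_i|\le2y_i$. Otherwise, when $Q_i$ is rooted at its centroid, the subtree at $u_j$ has size $M_{i,j+1}$ for $i\le j<k$. So the route up to $u_{k-1}$ contributes exactly $y_i$ and the factors of $\Phi_i$ with $j<k$. The rest of the route contributes at most $|Q_i|/M_{ik}\le2(1+y_k/M_{ik})$. This is either at most $4$ or twice a further factor of $\Phi_i$.

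Next we show that $\sum_i\Phi_i^{2/5}\le12n$. Let $f(x)=(1+1/x)^{2/5}-1$ on $(0,1]$, and let $f(x)=0$ for $x>1$. This function is nonincreasing. Since $(1+x)^{2/5}\le1+2x/5$, its integral is at most $\frac53+\frac14-1=\frac{11}{12}$.

For $j=1,\dots,h$ in turn, multiply each $g_i$ with $i<j$ by $1+f(M_{ij}/y_j)$, and then set $g_j=y_j/12$. We claim that after step $j$, $g_i+\dots+g_j\le M_{i,j+1}$ for all $i\le j$. By induction, before step $j$ we have $G_i:=g_i+\dots+g_{j-1}\le M_{ij}$. With $G_j=0$, the multiplications therefore add at most
$$\sum_{i<j}(G_i-G_{i+1})\,f(G_i/y_j)\le\int_0^\infty f(x/y_j)\,dx\le\tfrac{11}{12}y_j,$$
which proves the claim. At the end, $g_i\ge\Phi_i^{2/5}/12$ and $\sum_ig_i\le n$.

A missed index has $\Phi_i>n^{1/4}/4$. So there are at most $12\cdot4^{2/5}n^{9/10}\le\zeta$ of them.

*Step 3: weights.* Let $d(u)$ be the degree of $u$ in the network, and let $d(Q)=\sum_{u\in Q}d(u)$. For a link $a$ of a spanning tree $B$, let $Q$ be the component of $B-a$ that avoids $o$, and let $u$ be the end of $a$ in $Q$. Set
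$$w_B(a)=\frac{d(u)}{4N}+\mathbf 1\{u\notin L(Q)\}\,\frac{d(Q)}{4N\zeta}.$$
The first terms sum to at most $1/2$ over $a\in B$. So do the second terms, because by Step 2 each node lies below at most $\zeta$ missed links.

Now fix $S$, which determines $Q$. The set $D(S)$ consists of the links leaving $Q$. In the sum $\sum_{a\in D(S)}1/w_{S+a}(a)$, the links at each listed node contribute at most $4N$. All other links together contribute at most $4N\zeta$. Lemma 1(2) with $W=1$ gives
$$\Lambda\le4N(2n^{7/8}+\zeta)\le92Nn^{9/10}.\qquad\square$$

## 6 CONCLUSION

For small gaps, the spectral radius of the exchange graph determines the worst-case logarithmic regret of locally private matroid bandits with a fixed, publicly seeded randomizer. For $\epsilon\le1$, each bit that the agent may use to select a randomizer halves this regret, up to universal constants, until $\log_2(\lambda/(N-K))$ bits are available.

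Our optimality results concern the coefficient of $\log T$. We have not optimized the additive term in Theorem 2, and we do not claim that the Perron vector can be computed efficiently. It remains open whether the factor $\log\log N$ in Theorem 3 is necessary, and where between $1/2$ and $9/10$ the best exponent in Theorem 4 lies.
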